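# Rounds and Tests in the Synthesis of Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models are commonly recovered by testing conditional independence, with the outcomes of one round of tests determining the next. This paper finds how the number of tests depends on the number of rounds, assuming that every test returns the exact d-separation answer. For dags on $n$ variables with at most $d$ parents each, and for fixed $d$ and $r$, the optimal worst-case number of tests in $r$ rounds is $n^{d/(\lfloor r/2\rfloor+1)\pm O(1)}$, where the constant in the exponent is absolute. The lower bound holds for randomized algorithms, and even when the Markov network has no clique of more than $d+1$ nodes. Hence the Markov network method of Verma and Pearl has the best exponent available in two or three rounds, up to an additive constant, while a fourth round lowers the leading term from $d/2$ to $d/3$. The same law holds for models with hidden variables whose Markov network over the observables obeys this clique bound, with a constant that may depend on $r$.

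## 1 Introduction

The structure of a directed acyclic graph (dag) can be recovered, up to equivalence, by finding a separating set for every pair of non-adjacent variables. To shorten this search, [Verma and Pearl 90] proposed first building the *Markov network*, which links two variables when they are dependent given all the others, and then looking for separating sets among its cliques. They state that the cost is exponential in the size of the largest clique, and that this matches a lower bound.

Suppose that the largest clique has $d+1$ nodes, with $d\ge2$ fixed. The network then has $O(n)$ links, hence $O(n^{d/2})$ cliques of at most $d$ nodes, and trying all of these takes $n^{d/2+O(1)}$ tests. Far smaller counts have since been achieved. The algorithm of [Mokhtarian et al 21] uses $O(n^2+nd^22^d)$ tests on dags with at most $d$ parents per node, against a lower bound of $\Omega(n^2+nd2^d)$. It is extended to hidden variables in [Akbari et al 21]. The algorithm of [Franquesa Monés et al 26] uses $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the completed pattern.

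These algorithms are sequential: they remove one variable at a time, or grow an ancestral set in stages. The Markov network method needs only two batches of tests, each of which can be run in parallel. Parallel testing is used in practice [Scutari 17], but the bounds above do not say whether the method can be improved without a long chain of dependent tests.

Formally, a *test* asks whether $I(x,K,y)$ holds, that is, whether the set $K$ d-separates $x$ from $y$. The size of $K$ is unrestricted and the answer is exact. An algorithm has $r$ *rounds* if it submits $r$ batches of tests, each chosen using only the answers to earlier batches. The parameter $d$ is known to the algorithm.

```
        P
       ↙ ↘
      a   b
       ↘ ↙
        z
        ↓
      C − P
```

Figure 1: Only the set $P$ separates $a$ from $b$.

Figure 1 shows why rounds matter. A pool $C$ contains a small set $P$ of common parents of $a$ and $b$, and the rest of the pool descends from their common child. To separate $a$ from $b$ in the first round, one must guess $P$. With two rounds there is no need to guess, because the Markov network displays $P$. Additional common children can conceal $P$ in that network, but they must then be concealed in turn. It will be shown that each two rounds of concealment multiply the number of variables by about $|C|$, and that no construction does essentially better. The resulting exponents of $n$, up to an additive constant, are as follows.

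| Rounds | 1 | 2 or 3 | 4 or 5 | $r$ |
|---|---|---|---|---|
| Exponent | $d$ | $d/2$ | $d/3$ | $d/(\lfloor r/2\rfloor+1)$ |

Section 2 constructs the dags that give the lower bound. Section 3 develops a way of removing concealment, for simple dags and for *embedded* causal models, in which some nodes are unobserved. Section 4 turns this into a recovery algorithm with the matching exponent. Throughout,
$$q=\lfloor r/2\rfloor+1 .$$

## 2 Masked Causal Models

Unions will often be written by juxtaposition. Let $An(T)$ consist of $T$ and its ancestors, and call $A$ *ancestral* if $A=An(A)$. The *family* of a node consists of the node and its parents. For ancestral $A$, the moral graph $M(A)$ links two nodes when they belong to the family of a common node of $A$. By [Lauritzen et al 90],
$$I(x,K,y)\iff K\text{ separates }x\text{ from }y\text{ in }M(An(xyK)).\tag{1}$$
In particular, the Markov network is the moral graph of the whole dag.

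The construction hides $r$ random sets, called keys, so that an algorithm learns only one of them per round. This general plan is familiar from other lower bounds on parallel search [Karp et al 88], [Balkanski and Singer 18]. The difficulty particular to dags is that conditioning on the parents of a node reveals all of its descendants. The nodes that conceal one key must therefore have parents in another.

Fix $k\ge3$, $m\ge2$ and $r\ge1$.

**Definition 1** *(Nodes)* Let $C_0=\{a,b\}$. For $1\le j\le r$, the *pool* $C_j$ has $m$ nodes of each of the colors $1,\dots,k$. All other nodes, including $a$ and $b$, are uncolored. Two distinct nodes are *compatible* unless they share a color. There are also *leaders* $s_0,\dots,s_r$ and blocks of *masks* $Z_0,\dots,Z_{r-1}$. With $Z_{-1}=\emptyset$, put
$$L_j=C_{j-1}\cup\{s_{j-1}\}\cup Z_{j-2},\qquad W_j=L_1\cup\dots\cup L_j\qquad(1\le j\le r+1).$$
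The masks are listed block by block, and $z_j$ denotes the last mask of $Z_j$. Recursively, $Z_j$ has one mask for each of the following sets of *anchors*:

1. every compatible pair $\{x,w\}$ with $x\in C_j$ and $w\in C_j\cup W_j\cup\{z_{j-1}\}$ (for $j=0$, only the pair $\{a,b\}$, whose mask is listed first);
2. every singleton $\{w\}$ with $w\in W_{j+1}$.

**Definition 2** *(Masked Model)* Choose a bit $\beta$ and, for $1\le j\le r$, a *key* $P_j\subset C_j$ containing one node of each color. The other nodes of these pools are *decoys*, and $P_{r+1}=\emptyset$. The *basic parents* are as follows:

1. Every node of $C_j$ has the parent $s_j$.
2. Every decoy of $C_j$ also has the parent $z_{j-1}$.
3. The node $b$ also has the parent $a$ if $\beta=1$.
4. A mask has as parents its anchors and the preceding mask, if any.

In addition, each $v\in L_j$ has as *key parents* all nodes of $P_j$ that are compatible with $v$ and with every basic parent of $v$.

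The graph is acyclic, since every arrow respects the order
$$s_r,P_r,\dots,s_1,P_1,\ s_0,a,b,\ Z_0,\ C_1-P_1,\ Z_1,\dots,Z_{r-1},\ C_r-P_r .$$
Three consequences of the definitions will be used repeatedly.

- The basic parents of a node of $L_j$ lie in $W_j$.
- A node of $L_j$ is a child of all but at most two nodes of $P_j$, and $s_{j-1}$ is a child of all of them.
- Every node of $W_j$ is $s_{j-1}$ or a descendant of it.

The first lemma bounds the size of the model and of its cliques.

**Lemma 1** *A masked model has at most $(9km)^q$ nodes, and its Markov network has no clique of more than $k+5$ nodes.*

**Proof:** Put $\kappa=km$ and $n_j=|W_j|$. Then $n_1=3$ and $n_2=\kappa+8$. For $j\ge1$ we have $|Z_j|\le\kappa(\kappa+n_j)+n_{j+1}$, so
$$n_{j+2}=n_{j+1}+\kappa+1+|Z_j|\le 2n_{j+1}+\kappa n_j+3\kappa^2 .$$
Induction gives $n_j\le3^j\kappa^{\lceil j/2\rceil}$. Since $r+1\le2q$, the total $n_{r+1}$ is at most $(9\kappa)^q$.

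The members of a family are pairwise compatible, so a clique has at most $k$ colored nodes. Order the uncolored nodes with the leaders first, then $a$ and $b$, then the masks as listed. No two leaders are linked, and $a$ and $b$ each have at most two earlier neighbors. A mask has at most four earlier uncolored neighbors: two among its own parents, one anchor of the next mask, and $s_{j+1}$ if the mask is $z_j$. Serving as an anchor adds no others, since the remaining uncolored members of that family come later. A clique therefore has at most five uncolored nodes. □

Say that a set $K$ *opens* $P_j$ if $K\cap C_j\subseteq P_j$ and $|K\cap C_j|\ge k-2$. Roughly, a set that does not open a key either contains a decoy, which activates masks, or omits three key nodes, which then connect everything below them. Lemma 2 treats the second possibility.

**Lemma 2** *Let $1\le\ell\le r$, and let $K$ open none of $P_1,\dots,P_\ell$. Let $A\supseteq K$ be an ancestral set that meets $W_\ell$ but does not contain $z_{\ell-1}$. Then all nodes of $A\cap(W_\ell\cup P_\ell)$ outside $K$ lie in one component of $M(A)-K$.*

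**Proof:** Let $g\ge1$ be least with $z_{g-1}\notin A$. The masks form a directed path, so for $g\le j\le\ell$ the set $A$ contains neither $z_{j-1}$ nor any decoy of $C_j$. As $K$ does not open $P_j$, it follows that $|P_j-K|\ge3$. Thus every node of $L_j$ has a parent in $P_j-K$.

Take $w\in(A\cap L_j)-K$ with $j\le\ell$. If $j\ge g$, then $w$ is linked to a node of $P_j-K$. If $j<g$, then $w\in W_{g-1}$ anchors a mask of $Z_{g-2}$. That mask lies in $A\cap L_g$, so it links $w$ to a node of $P_g-K$. Since $P_i\subseteq L_{i+1}$, these steps can be continued until they reach $P_\ell-K$.

Finally, $A$ meets $W_\ell$ and so contains $s_{\ell-1}$, whose family makes $P_\ell$ a clique of $M(A)$. □

The next lemma shows that such a set $K$ reveals nothing about the first $\ell-1$ keys or the bit.

**Lemma 3** *Let $1\le\ell\le r$, and let $D$ and $D'$ be masked models with the same keys $P_\ell,\dots,P_r$. If $K$ opens none of the first $\ell$ keys of either model, then every test $I(x,K,y)$ has the same answer in both.*

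**Proof:** Call the nodes of $W_\ell$ *inner* and the others *outer*. An outer node has the same parents in both models. In either model, the outer ancestors of any inner node are exactly the leaders $s_j$ and the nodes of $P_j$ for $j\ge\ell$.

Let $A$ and $A'$ be the set $An(xyK)$ in $D$ and in $D'$, with moral graphs $M$ and $M'$. By the preceding remarks, $A$ and $A'$ have the same outer nodes, and either both meet $W_\ell$ or neither does. Note that $z_{\ell-1}$ is outer.

*Case 1: $z_{\ell-1}\in A$.* Both sets contain $Z_0,\dots,Z_{\ell-1}$ and all their anchors, hence all of $W_\ell$. So $A=A'$. We show that every link of $M$ is in $M'$; symmetry and (1) then finish this case. Only a link within the $D$-family of a node $v\in L_j$ with $j\le\ell$ needs attention.

Suppose that $j<\ell$ and that one end is a key parent of $v$. The other end is a compatible node of $C_j\cup W_j$. The two ends therefore anchor a mask of $Z_j$, which links them in $M'$.

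Any other link lies in the $D'$-family of $v$ as well, with two possible exceptions.

- *The node $v$ is a decoy and one end is $z_{j-2}$.* If the other end is $v$, the pair anchors a mask of $Z_{j-1}$. Otherwise the other end is $s_{j-1}$ or, when $j=\ell$, a node of $P_\ell$. It then shares a child with $z_{j-2}$ in $D'$, because $C_{j-1}$ has decoys of every color.
- *The node $v$ is $b$ and one end is $a$.* The other end is $b$, which the first mask links to $a$, or else it is a parent of $a$ in both models.

*Case 2: $z_{\ell-1}\notin A$.* Links arising from families of outer nodes are common to $M$ and $M'$. All remaining links have both ends in $W_\ell\cup P_\ell$.

Consider a path from $x$ to $y$ in $M-K$. If it uses only links of the first kind, it is a path in $M'-K$. Otherwise $A$ and $A'$ meet $W_\ell$. Let $w$ and $w'$ be the first and last nodes at which the path uses a link of the second kind. The segments from $x$ to $w$ and from $w'$ to $y$ lie in $M'-K$. Lemma 2, applied to $D'$, connects $w$ to $w'$ there. So $x$ and $y$ are connected in $M'-K$, and the converse is symmetric. □

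These lemmas yield the lower bound.

**Theorem 1** *Let $d\ge7$ and $r\ge1$, and suppose that $m=\lfloor n^{1/q}/(9d)\rfloor\ge2$. Suppose that a randomized $r$-round algorithm decides whether two given nodes are adjacent, with probability at least $2/3$, in every $n$-node dag whose Markov network has no clique of more than $d+1$ nodes. Then in the worst case it uses at least*
$$\frac{m^{d-6}}{6r}$$
*distinct conditioning sets.*

**Proof:** Take $k=d-4$. By Lemma 1, the masked models, padded with isolated nodes, belong to the stated class. Choose the keys and the bit independently and uniformly. Suppose that the algorithm never uses more than $Q$ conditioning sets, and fix its random choices.

Define a simulated run as follows. In round $i$, put $\ell=r+1-i$. Answer a test $I(x,K,y)$ according to any masked model that has the true keys $P_\ell,\dots,P_r$ and in which $K$ opens none of the first $\ell$ keys. By Lemma 3 the choice of model is immaterial. If there is no such model, answer "dependent". Stop the simulation if it is about to exceed $Q$ sets.

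The simulated output does not depend on $\beta$, so it is correct with probability at most $1/2$.

The sets submitted in round $i$ of the simulation depend only on $P_{\ell+1},\dots,P_r$. Each of them therefore opens a given one of $P_1,\dots,P_\ell$ with probability at most $m^{-(k-2)}$. If no such event occurs in any round, the true model is always an admissible choice, and the simulated run is the real run.

The probability of success is thus at most $1/2+Qr\,m^{-(k-2)}$. Averaging over the algorithm's random choices gives the result. □

Since the theorem counts conditioning sets, it also applies to tests of independence between sets of variables.

## 3 Pruning Embedded Causal Models

Once an algorithm has conditioned on the parents of a mask, it should be able to discard the mask along with its descendants. However, it will have tried many sets, and it may not know which one was the parent set. This section gives a pruning procedure that does not need to know. Hidden variables can be included at little extra cost.

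The following results of [Richardson and Spirtes 02] will be used. The d-separations among the observables $V$ of an embedded model are represented by a *maximal ancestral graph* $G$ on $V$. This graph has directed and bi-directional links and no directed cycle, and two nodes are adjacent in it exactly when no set separates them. Criterion (1) holds for $G$ when $M(A)$ links any two nodes joined, within $A$, by a path whose interior nodes are all head-to-head. A simple dag is its own maximal ancestral graph. From now on, parents, children and ancestors refer to the directed links of $G$.

The *family* of $c$ now consists of $c$, the nodes joined to it by bi-directional paths, and the parents of all these. Each family is a clique of the Markov network $M(V)$. **Assume that every family has at most $d+1$ nodes.** This covers dags with at most $d$ parents per node, and embedded models whose Markov network has no clique of more than $d+1$ nodes.

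Let $ch_A(x)$ be the number of children of $x$ in an ancestral set $A$. A neighbor of $x$ in $M(A)$ belongs to the family of $x$ or of one of these children. Hence
$$\deg_{M(A)}(x)\le d\,(1+ch_A(x)).\tag{2}$$

Call $u\in Y$ *terminal* in $Y$ if it has no child in $An(Y)$. In that case, let $B(u,Y)$ be its set of neighbors in $M(An(Y))$. In a simple dag this is just the parent set of $u$. In general, $B(u,Y)\cup\{u\}$ is the family of $u$ in the subgraph induced on $An(Y)$. It therefore has at most $d+1$ nodes, and it is a clique of $M(A)$ for every ancestral $A$ containing it. By (1), for $w\in An(Y)-u$,
$$B(u,Y)\subseteq K\subseteq An(Y)-uw\ \Longrightarrow\ I(u,K,w).\tag{3}$$

To *probe* a set $K$ is to test $I(x,K,y)$ for all pairs outside $K$. For $x,y\notin K$, write $x\sim_Ky$ if $x=y$ or $I(x,K,y)$ fails. Whenever $I(x,K,y)$ holds, define
$$X(x,K,y)=\{z\notin K: z\sim_Kx\text{ and }z\sim_Ky\}.$$
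The next lemma is a variant of the tests for descendants of head-to-head nodes used in [Shiragur et al 24] and [Franquesa Monés et al 26].

**Lemma 4** *The set $X(x,K,y)$ contains all descendants of its members.*

**Proof:** Let $z$ be a member. By (1), there are paths avoiding $K$ from $x$ to $z$ in $M(An(xzK))$ and from $z$ to $y$ in $M(An(yzK))$. If $z$ were in $An(K)$, both would lie in $M(An(xyK))$, contradicting $I(x,K,y)$. So any child $z'$ of $z$ is outside $K$. Since $z\in An(z')$, both paths extend to $z'$ in the corresponding graphs, and $z'$ is a member. □

**Definition 3** *(Pieces)* Let $\mathcal K$ be a collection of probed sets, each of at most $d$ nodes, and let $Y\subseteq V$ be nonempty.

1. Obtain $A$ from $V$ by deleting every set $X(x,K,y)$ with $K\in\mathcal K$ that contains no node of $Y$.
2. Say that $K\in\mathcal K$ *cuts* $x$ from $y$ if they lie in different components of the graph $\sim_K$ restricted to $A-K$.
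3. Call $K\in\mathcal K$ *whole* if $K\subseteq A$ and no member of $\mathcal K$ cuts one of its nodes from another.
4. Let $\Gamma$ link two nodes of $A$ unless a whole set cuts one from the other.

The *pieces* for $Y$ are the maximal cliques of $\Gamma$.

The pieces are computed from the probes without further tests. The last two steps adapt the idea of decomposition by clique separators [Tarjan 85].

For $S\subseteq V$, let $H_S$ be the Markov network of $S$ alone: it links $x$ and $y$ when $I(x,S-xy,y)$ fails. Discarding variables can in general make this network dense. Lemma 5 shows that the effect is limited when $S$ is a piece.

**Lemma 5** *In Definition 3:*

1. *$A$ is ancestral and contains $Y$, and no member of $\mathcal K$ cuts one end of a link of $M(A)$ from the other.*
2. *There are at most $n$ pieces.*
3. *For every piece $S$ and every $x\in S$, $\ \deg_{H_S}(x)\le d^2(1+ch_{An(S)}(x))$.*

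**Proof:** No node of $Y$ is deleted, and $A$ is ancestral by Lemma 4. Consider a link of $M(A)$ with both ends outside $K$. It comes from a path within $A$ whose interior nodes are head-to-head. Successive nodes of this path outside $K$ are related by $\sim_K$, since all nodes between them are in $K$. This proves part 1. In particular, $M(A)$ is a subgraph of $\Gamma$.

Suppose that $\Gamma$ has a chordless cycle of length at least four. Some whole set $K$ cuts two non-consecutive nodes of the cycle from each other, so both arcs between them contain a node of $K$. These two nodes are linked because $K$ is whole, which gives a chord. Thus $\Gamma$ is chordal. A chordal graph on at most $n$ nodes has at most $n$ maximal cliques [Fulkerson and Gross 65], which proves part 2.

For part 3, let $R$ be a component of $\Gamma-S$, and let $\partial R$ be its set of neighbors in $S$. We first show that $|\partial R|\le d$. Choose $z\in R$ with the most neighbors in $S$, and suppose that some $p\in\partial R$ is not among them. Take a shortest path from $z$ to $p$ with its interior in $R$. Every neighbor of $z$ in $S$ is linked to both ends of this chordless path, hence, by chordality, to all its nodes. The node preceding $p$ then has more neighbors in $S$ than $z$ has, a contradiction. So $z$ is linked to all of $\partial R$.

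Since $S$ is a maximal clique, some whole set $K$ cuts $z$ from some $y\in S$. Every node of $\partial R$ is a common neighbor of $z$ and $y$, and so belongs to $K$. Hence $|\partial R|\le d$.

Now let $y$ be any neighbor of $x$ in $H_S$. By (1), some path joins them in $M(An(S))$ with no interior node in $S$. This path also lies in $\Gamma$. Its second node either is $y$ or belongs to a component $R$ with $y\in\partial R$. Each neighbor of $x$ in $M(An(S))$ thus accounts for at most $d$ neighbors in $H_S$, and (2) completes the proof. □

The last lemma shows that one of the pieces discards all the nodes already dealt with, apart from ancestors of $Y$. Observe that any $c\notin An(Y)$ is terminal in $Yc$.

**Lemma 6** *Let $\mathcal K$ be closed under subsets, and let $u$ be terminal in $Y$ with $B(u,Y)\notin\mathcal K$. Let $U\subseteq V$ be such that $B(c,Yc)\in\mathcal K$ for every $c\notin An(Y)\cup U$. Then some piece $S$ for $Y$ satisfies*
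$$B(u,Y)\cup\{u\}\subseteq S\qquad\text{and}\qquad An(S)\subseteq An(Y)\cup U .$$

**Proof:** The set $B(u,Y)\cup\{u\}$ is a clique of $M(A)$, so it lies in a piece $S$. Suppose that some $c\in An(S)$ is outside $An(Y)\cup U$, and put $K=B(c,Yc)\in\mathcal K$. Since $An(Yc)\subseteq A$, the set $K$ is a clique of $M(A)$. It is therefore whole, by Lemma 5.

Let $N=\{z\in A-K:z\sim_Kc\}$. By (3), no node of $An(Y)$ is related to $c$ by $\sim_K$. Suppose that $z\in N$ and $z\sim_Kw$ for some $w\in A-K-N$. Then $z$ belongs to $X(c,K,w)$, which contains no node of $Y$, so $z$ would have been deleted. Hence $K$ cuts every node of $N$ from every node of $A-K-N$.

Some node of $S$ is $c$ or a descendant of $c$. That node belongs to $N$, because $K\subseteq An(Yc)-c$ contains no descendant of $c$. On the other hand, $B(u,Y)\not\subseteq K$, because $\mathcal K$ is closed under subsets. So $S$ also contains a node of $An(Y)-K$, which is outside $N$. The whole set $K$ cuts these two nodes from each other, contradicting the fact that $S$ is a clique of $\Gamma$. □

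## 4 Applications to the Parallel Synthesis of Causal Models

To recover a model it is enough to find one separating set for each non-adjacent pair. In a simple dag, a common neighbor of such a pair is head-to-head exactly when it is outside that set, and this determines the equivalence class [Verma and Pearl 90]. For an embedded model, the orientation rules of [Zhang 08] take the same information and, without further tests, identify the class of models having the same independencies among the observables. This is the meaning of recovery below.

The algorithm alternates between building Markov networks and probing small neighborhoods in them. It has $t\ge1$ phases of two rounds each. Put
$$\lambda=n^{1/(t+1)},\qquad h=\lfloor d^2(d+1)\lambda\rfloor .$$
For simple dags, the *contexts* of every phase are the singletons. For embedded models, the contexts of phase $i$ are the nonempty sets of at most $t-i+2$ nodes.

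The last phase uses a cover-free family [Mitchell and Piper 88]. This is a collection $\mathcal F$ of subsets of $V$ such that, for any disjoint $B$ and $T$ with $|B|\le d$ and $|T|\le h$, some member contains $B$ and avoids $T$. A random set including each node with probability $1/(h+1)$ serves a given pair with probability at least $(h+1)^{-d}/e$, and there are at most $(n+1)^{d+h}$ pairs. We may therefore fix such a family with
$$|\mathcal F|=O\big((h+1)^d(d+h)\log n\big).$$

### Recovery Algorithm

Start with $\mathcal K$ empty. For $i=1,\dots,t$:

1. Compute the pieces for every context $Y$ of phase $i$. In one round, determine $H_S$ for every piece $S$.

2. If $i<t$, use one round as follows. For every context $Y$, piece $S$ for $Y$, and $u\in Y\cap S$ of degree at most $d^2(1+d\lambda)$ in $H_S$, probe all sets of at most $d$ neighbors of $u$ in $H_S$. Add these sets to $\mathcal K$.

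3. If $i=t$, call a node of a piece $S$ *light* if its degree in $H_S$ is at most $\lambda$, and *heavy* otherwise. The *candidates* of $S$ are:
   - the sets of at most $d$ nodes drawn from one light node and its neighbors;
   - for each $F\in\mathcal F$, the set of heavy nodes of $S$ that lie in $F$.

   In one round, test $I(u,E-uw,w)$ for every context $Y$, piece $S$ for $Y$, node $u\in Y\cap S$, candidate $E$ of $S$, and node $w\ne u$.

Finally, link the pairs that were never separated, and orient the links using the separating sets found.

**Theorem 2** *Let $d\ge2$ and $r\ge1$. There are deterministic $r$-round algorithms that recover*

1. *every dag on $n$ nodes with at most $d$ parents per node, using at most $r\,d^{O(d)}\,n^{d/q+4}$ tests;*
2. *every embedded model with $n$ observables whose Markov network has no clique of more than $d+1$ nodes, using at most $r\,d^{O(d)}\,n^{d/q+q+3}$ tests.*

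**Proof:** Let $u$ and $w$ be non-adjacent, and name them so that $u$ is not an ancestor of $w$. Then $u$ is terminal in $uw$. Since some set separates them, (1) shows that $w\notin B(u,uw)$, and so $B(u,uw)$ separates them by (3). For $r=1$ it therefore suffices to probe all sets of at most $d$ nodes. For $r\ge2$, run the Recovery Algorithm with $t=q-1$.

*Progress.* Let $U_0=V$, and let $U_i$ be the set of nodes with more than $d\lambda$ children in $U_{i-1}$. Each node has at most $d$ parents, so $|U_i|\le n/\lambda^i$. We claim that after $i$ phases, for $0\le i<t$,
$$B(v,Y)\in\mathcal K\quad\text{whenever }v\notin U_i\text{ is terminal in }Y\text{ and }|Y|\le t-i+2.\tag{4}$$
For $i=0$ this is vacuous. In a simple dag $B(v,Y)$ does not depend on $Y$, so for $i\ge1$ it suffices in both settings to treat the contexts $Y$ of phase $i$.

Suppose that $B(v,Y)$ is not in $\mathcal K$ when phase $i$ starts. The collection $\mathcal K$ is always closed under subsets, and by induction Lemma 6 applies with $U=U_{i-1}$. Let $S$ be the piece it provides. The children of $v$ in $An(S)$ are outside $An(Y)$, so they belong to $U_{i-1}$. As $v\notin U_i$, there are at most $d\lambda$ of them. By Lemma 5, $v$ meets the degree bound of step 2. The set $B(v,Y)$ consists of at most $d$ neighbors of $v$ in $H_S$, so it is probed. This proves (4).

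*The last phase.* Return to the pair $u,w$, and put $B=B(u,uw)$. Let $Y=\{u\}$ for a simple dag and $Y=uw$ for an embedded model. In both cases $Y$ is a context of phase $t$ and $B=B(u,Y)$. If $B\in\mathcal K$, the pair has already been separated. Otherwise (4) allows Lemma 6 to be applied with $U=U_{t-1}$, where $|U|\le\lambda^2$. Let $S$ be the resulting piece.

The set $B$ is a clique of $H_S$. If it contains a light node, it is itself a candidate, and the pair is separated.

Suppose instead that all nodes of $B$ are heavy. The nodes of $S-An(Y)$ belong to $U$, and so do their children in $An(S)$. By Lemma 5,
$$\sum_{x\in S-An(Y)}\deg_{H_S}(x)\le d^2\big(|U|+d|U|\big)\le d^2(d+1)\lambda^2 .$$
At most $h$ of these nodes are therefore heavy. Some $F\in\mathcal F$ contains $B$ and avoids those heavy nodes. Its candidate $E$ satisfies $B\subseteq E\subseteq An(uw)$, and $I(u,E-uw,w)$ holds by (3). Thus every non-adjacent pair is separated.

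*Counting.* By Lemma 5, a phase involves at most $n^2$ triples $(Y,S,u)$ with $u\in Y$ for simple dags, and at most $n^{q+1}$ for embedded models. Each triple costs at most $n^2$ tests in step 1, at most $(d^2(1+d\lambda)+1)^dn^2$ in step 2, and at most $n\,(n(\lambda+2)^d+|\mathcal F|)$ in step 3. Since $\lambda\le\sqrt n$, each of these is at most $d^{O(d)}\lambda^dn^2$. Substituting $\lambda=n^{1/q}$ and summing over the phases gives the bounds. □

The dags of Theorem 1 belong to both classes of Theorem 2, so the two results can be combined.

**Corollary 1** *Fix $d\ge7$ and $r\ge1$. For dags with at most $d$ parents per node, the optimal worst-case number of tests in $r$ rounds is*
$$\Omega\big(n^{(d-6)/q}\big)\qquad\text{and}\qquad O\big(n^{d/q+4}\big).$$
*The same bounds hold for dags whose Markov network has no clique of more than $d+1$ nodes. For embedded models with this clique bound they hold with $4$ replaced by $q+3$.*

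In particular, the exponent $d/2+O(1)$ of the Markov network method is optimal for two and for three rounds. Moreover, no number of rounds independent of $d$ and $n$ can achieve a count of the form $f(d)\,n^{O(1)}$, as the sequential algorithms do. A number of rounds proportional to $d$ is enough.

**Corollary 2** *Let $7\le d\le\log n/\log\log n$. Dags with at most $d$ parents per node can be recovered with $n^{O(1)}$ tests in $2d$ rounds. Any algorithm that recovers them with at most $n^c$ tests, where $c\ge1$, needs $\Omega(d/c)$ rounds.*

**Proof:** In this range $d\log(18d)=O(\log n)$, so the first statement follows from Theorem 2. For the second we may assume $r<d$. If $n^{1/q}<18d$, then $q>\log n/\log(18d)=\Omega(d)$. Otherwise Theorem 1 applies with $m\ge n^{1/q}/(18d)$, and taking logarithms gives $(d-6)/q\le c+O(1)$. In both cases the claim follows from $r\ge q$. □

These results concern exact answers to independence tests. Like the Markov network method itself, the Recovery Algorithm conditions on large sets, and the sample size needed to do so reliably has not been considered. The lower bound does not constrain methods that use numerical features of the distribution. The exact additive constant in the exponent remains open, as does the question of whether it must grow with $r$ for embedded models.
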